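# Statistical and computational rates for tensors of growing latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor whose entries are an analytic function of $s$-dimensional latent vectors is close to a tensor of logarithmic rank. Existing theory treats $s$ as a constant. We ask how large $s$ can be before the model stops being informative. We show that the worst-case rank at entrywise accuracy $2^{-\ell}$ is $(\ell(\ell+s))^{s/2}$, up to a factor $C^s$. A $d$-dimensional signal can be estimated consistently if and only if $d^{2/s}/s\to\infty$. Once this ratio falls below a constant, the model contains every tensor with entries in $[-1/2,1/2]$. Writing $s\log s\sim\gamma\log d$, we find that the minimax risk decays polynomially for $\gamma<1$, subpolynomially for $1<\gamma<2$, and not at all for $\gamma>2$. We determine the exponents, and also the optimal polynomial-time exponents under the hypergraphic planted clique conjecture. For tensors of any order $m\ge2$, matrices included, there is a statistical-computational gap when $0<\gamma<(m+1)/(2m)$. It closes at the right endpoint.

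## 1 Introduction

Tensor data from recommendation systems, imaging and networks are rarely of low rank, yet low-rank methods work well on them. Latent variable models offer an explanation. Each index carries a hidden vector in $[-1,1]^s$, and each entry is an analytic function of the vectors of its indices. Lee and Wang (2023) proved that an order-$m$, $d$-dimensional tensor of this kind is approximately of rank $O(\log^s d)$. Up to logarithms, they obtained the minimax mean square error $d^{-(m-1)}$ and the polynomial-time error $d^{-m/2}$.

Neither exponent involves $s$, which suggests that extra latent features are almost free. However, these results hold for fixed $s$, and $\log^s d$ exceeds $d$ already for modest $s$. The rank experiments in that paper, for instance, use $s$ up to 15 with $d\le200$. How many latent features can the model carry, and what happens to the two rates on the way to that limit?

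### 1.1 Our contributions

Table 1 summarizes the answer. The relevant scale is $s\approx\gamma\log d/\log\log d$.

**Table 1.** Mean square error when $s\log s/\log d\to\gamma$. All exponents hold up to $o(1)$. Where the columns differ, optimality of the last column assumes Conjecture 1. The setting of Lee and Wang (2023) has $\gamma=0$.

| Range | Minimax | Polynomial time |
|---|---|---|
| $0\le\gamma\le 1/m$ | $d^{-(m-1)}$ | $d^{-m/2+\gamma}$ |
| $1/m\le\gamma\le 1/2$ | $d^{-m(1-\gamma)}$ | $d^{-m/2+\gamma}$ |
| $1/2\le\gamma\le\frac{m+1}{2m}$ | $d^{-m(1-\gamma)}$ | $d^{-(m-1)/2}$ |
| $\frac{m+1}{2m}\le\gamma\le1$ | $d^{-m(1-\gamma)}$ | same |
| $1<\gamma<2$ | $\exp\{-(\log d)^{2/\gamma-1}\}$ | same |
| $\gamma>2$ | constant | constant |

First, we determine the approximate rank jointly in the accuracy and the latent dimension. At high accuracy it is the familiar power of a logarithm. At constant accuracy it is of order $s^{s/2}$. The main step is an analytic peak function, built from a chain of cutoffs at doubling frequencies.

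Second, we determine the order of the logarithm of the minimax risk for every pair $(d,s)$. This gives a necessary and sufficient condition for consistency. We also find the exact exponent in the polynomial regime.

Third, we determine the polynomial-time exponent. For fixed $s$, a polynomial gap appears only at order three or higher. With growing $s$, it appears for matrices too. For every order it disappears while polynomial rates are still attainable.

### 1.2 Related work

**Rank of latent variable models.** Xu (2018) and Udell and Townsend (2019) proved logarithmic rank bounds for matrices. Lee and Wang (2023) treated tensors, with a prefactor that grows at least like $e^{cs^2}$ in their proof. Budzinskiy (2025) pointed out that the bound of Udell and Townsend deteriorates with the latent dimension, and identified special function classes where it does not. We give matching bounds for the whole class of Lee and Wang.

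**High-dimensional approximation.** Novak and Woźniakowski (2009) showed that uniform approximation needs exponentially many measurements even when all derivatives are bounded by one. For functions with bounded derivatives up to a fixed even order, Krieg (2019) found the superexponential scale $s^{s/2}$. This is the closest precursor of our rank theorem. We show that the scale persists for analytic functions, where compactly supported bumps are unavailable, and we find its dependence on the accuracy.

**Block models and computational barriers.** The split of the risk into a clustering term and a nonparametric term is due to Gao, Lu and Zhou (2015). For matrices with $N$ blocks, Luo and Gao (2024) proved a low-degree barrier at $\min(N,\sqrt d)/d$, up to logarithms. Zhang, Levina and Zhu (2017) reached $d^{-1/2}$, up to logarithms, by comparing inner products of rows. Our reduction uses the conjecture of Luo and Zhang (2022) and the Gaussianization of Ma and Wu (2015). Our estimator uses the sparse Fantope relaxation of Vu, Cho, Lei and Rohe (2013).

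### 1.3 Notation and organization

The order $m\ge2$ and the regularity constant $M>0$ are fixed. Constants $c,C>0$ depend only on $(m,M)$ and may change between occurrences. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm sp}$ are the Frobenius and spectral norms. A tensor has rank at most $r$ if each of its $m$ unfoldings does. It is an *$N$-block tensor* if it has the form $\mathcal B(z_1(i_1),\dots,z_m(i_m))$ for some maps $z_k:[d]\to[N]$.

Section 2 presents the model and the rank theorem. Sections 3 and 4 give the statistical and computational rates. Section 5 contains the proofs. Section 6 discusses random latent vectors and limitations.

## 2 Latent variable tensors of growing latent dimension

### 2.1 Model formulation

We observe $\mathcal Y=\Theta+\mathcal E\in\mathbb R^{d\times\cdots\times d}$, where $\mathcal E$ has independent $N(0,1)$ entries. Let $\mathcal F(s,M)$ be the set of smooth functions $f:([-1,1]^s)^m\to\mathbb R$ such that

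$$
\big\|\partial_{x_1}^{\beta_1}\cdots\partial_{x_m}^{\beta_m}f\big\|_\infty\le\prod_{k=1}^m M^{|\beta_k|}\,|\beta_k|!\qquad\text{for all }\beta_1,\dots,\beta_m\in\mathbb N^s. \tag{1}
$$

In particular $|f|\le1$. This is the condition of Lee and Wang (2023), which has one factorial for each mode. The model $\mathcal P(d,s,M)$ consists of the tensors

$$
\Theta(i_1,\dots,i_m)=f\big(a^{(1)}_{i_1},\dots,a^{(m)}_{i_m}\big),\qquad f\in\mathcal F(s,M),\quad a_i^{(k)}\in[-1,1]^s .
$$

The following criterion does not depend on $s$.

**Lemma 1.** Let $f$ be real and bounded by 1 on $([-1,1]^s)^m$. Suppose that it extends holomorphically, with $|f|\le B$ for some $B\ge1$, to the set where each argument is within complex $\ell_1$-distance $h$ of $[-1,1]^s$. If $h\ge eB/M$, then $f\in\mathcal F(s,M)$.

**Example 1 (Logistic CP models).** Let $f=(1+e^{-w})^{-1}$ with $w=\sum_{i\le s}x_{1i}\cdots x_{mi}$. Moving each $x_k$ by $h$ in $\ell_1$ changes $w$ by at most $(1+h)^m-1$. Hence (1) holds with $M$ independent of $s$.

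**Example 2 (Distance models).** The same argument applies to $e^{-w}$ and $\cos w$, where $w$ is the average squared distance between the latent vectors. These are the first two simulation models of Lee and Wang (2023).

It is therefore natural to hold $M$ fixed while $s$ grows.

### 2.2 The first main result: the rank at every accuracy and latent dimension

Put $\rho(\ell,s)=\sqrt{\ell(\ell+s)}$.

**Theorem 1 (Approximation and embedding).** There are constants $0<c_1\le1\le C_1$ such that the following hold for all $d,s\ge1$ and all real $\ell\ge1$.

1. Every $\Theta\in\mathcal P(d,s,M)$ is within entrywise distance $2^{-\ell}$ of a tensor of rank at most $(C_1\rho(\ell,s))^s$.
2. If $N\le(c_1\rho(\ell,s))^s$, then every $N$-block tensor with $\|\Theta\|_\infty\le2^{-\ell}$ belongs to $\mathcal P(d,s,M)$.

**Remark 1 (Sharpness).** Let $n$ be a power of two with $n\le\min\{d,(c_1\rho)^s\}$. By part 2, some tensor in the model has an unfolding that contains $2^{-\ell}$ times an $n\times n$ Hadamard matrix. By the Eckart–Young theorem, every entrywise $2^{-\ell-1}$-approximation has rank at least $3n/4$. Thus part 1 is sharp up to the value of $C_1$.

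Taking $\ell=1$ and $N=d$ shows where the model loses its content.

**Corollary 1 (Universality).** If $d\le(c_1^2s)^{s/2}$, then $\mathcal P(d,s,M)$ contains every tensor with $\|\Theta\|_\infty\le1/2$.

So for any $\varepsilon>0$ and all large $d$, $(2+\varepsilon)\log d/\log\log d$ latent features represent any such tensor exactly, however small the fixed constant $M$ is.

## 3 Statistically optimal rates

Define $\mathrm{MSE}(\hat\Theta,\Theta)=d^{-m}\|\hat\Theta-\Theta\|_F^2$ and

$$
\mathcal R(d,s)=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P(d,s,M)}\mathbb E\,\mathrm{MSE}(\hat\Theta,\Theta),\qquad 
\Phi(d,s)=s\log\Big(1+\frac{d^{2/s}}{s^2}\Big).
$$

**Theorem 2 (Minimax risk for all dimensions).** For all $d\ge2$ and $s\ge1$,

$$
c\,e^{-C\Phi(d,s)}\le\mathcal R(d,s)\le C\,e^{-c\Phi(d,s)} .
$$

The upper bound is attained by a truncated singular value decomposition of one unfolding.

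With $Q=d^{2/s}/s$, we have $\log(1+Q)\le\Phi\le Q$. Hence, along any sequence of dimensions,

$$
\mathcal R(d,s)\to0\quad\Longleftrightarrow\quad d^{2/s}/s\to\infty .
$$

For the remaining results, let $d\to\infty$ with

$$
\frac{s\log s}{\log d}\to\gamma\in[0,\infty). \tag{2}
$$

If $1<\gamma<2$, then $\Phi\sim Q=(\log d)^{2/\gamma-1+o(1)}$. If $\gamma>2$, then $\Phi\to0$. These are the last two rows of Table 1. For $\gamma\le1$ we identify the exponent.

**Theorem 3 (Statistical exponent).** Under (2) with $\gamma\le1$,

$$
\mathcal R(d,s)=d^{-m+\max(1,\,m\gamma)+o(1)} .
$$

Extra latent features thus leave the minimax exponent unchanged exactly up to $\gamma=1/m$.

## 4 Computationally optimal rates

### 4.1 Lower bound under hypergraphic planted clique detection

Under the null hypothesis, each edge of an $m$-uniform hypergraph on $n$ vertices is present independently with probability $1/2$. Under the alternative, all edges inside a uniformly random set of $\tau$ vertices are also added. For $m=2$ this is the planted clique problem.

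**Conjecture 1 (Luo and Zhang, 2022).** If $\limsup\log\tau/\log n<1/2$, then for every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit inferior at least $1/2$.

**Theorem 4 (Computational lower bound).** Assume Conjecture 1 and (2) with $\gamma\le1$. For every polynomial-time estimator, every $\varepsilon>0$ and all large $d$,

$$
\sup_{\Theta\in\mathcal P(d,s,M)}\mathbb E\,\mathrm{MSE}(\hat\Theta,\Theta)\ge d^{-m/2+\min(\gamma,1/2)-\varepsilon}.
$$

### 4.2 Upper bound via sparse projections

At rank $r$, the spectral analysis of Lee and Wang (2023) incurs a term $rd^{-m/2}$. This exceeds the bound of Theorem 4 once $r\gg\sqrt d$. To do better, we use the fact that a slice can be reconstructed from slices with nearby latent vectors. The relevant projection is therefore sparse as well as of low rank.

Set

$$
q=\lceil m\log_2d\rceil,\qquad L=\binom{s+q}{s},\qquad r=\lceil2Ms\rceil^sL, \tag{3}
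$$

$$
\mathcal W=\{W\in\mathbb R^{d\times d}:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le r,\ \|W\|_1\le d\sqrt L\}.
$$

**Algorithm 1 (Sparse projection estimator).**

1. Draw a standard Gaussian tensor $\mathcal G$. Put $\mathcal Y'=\mathcal Y+\mathcal G$ and $\mathcal Y''=\mathcal Y-\mathcal G$.
2. For each $k$, let $Y_k'$ be the mode-$k$ unfolding of $\mathcal Y'$. Find $\hat W_k\in\mathcal W$ maximizing $\langle W,\,Y_k'Y_k'^{\top}-2d^{m-1}I\rangle$, up to an additive error of 1.
3. Return $\hat\Theta=\mathcal Y''\times_1\hat W_1\cdots\times_m\hat W_m$.

Step 2 is a semidefinite program in a $d\times d$ matrix, so the running time is polynomial.

**Theorem 5 (Computational upper bound).** For every $\Theta\in\mathcal P(d,s,M)$ with $d\ge2$, Algorithm 1 satisfies

$$
\mathbb E\|\hat\Theta-\Theta\|_F^2\le C\Big(r^m+d^{m/2}\min\big\{r,\sqrt{dL\log d}\big\}\Big).
$$

Under (2) with $\gamma\le1$, its expected mean square error is at most

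$$
d^{o(1)}\big(d^{-m(1-\gamma)}+d^{-m/2+\min(\gamma,1/2)}\big).
$$

**Remark 2 (The gap).** The first term is unavoidable by Theorem 3, and the second by Theorem 4. For $\gamma>0$, the statistical and computational exponents therefore differ exactly when $\gamma<(m+1)/(2m)$. For matrices with $\gamma=1/2$, the two rates are $d^{-1}$ and $d^{-1/2}$.

## 5 Proofs

### 5.1 Proofs of Lemma 1 and Theorem 1, part 1

*Proof of Lemma 1.* Apply Cauchy's estimate in the coordinates with $\beta_{ki}>0$, using the radii $h\beta_{ki}/|\beta_k|$. Since $n!\le n^n\le e^nn!$, the derivative in (1) is at most $B\prod_k(e/h)^{|\beta_k|}|\beta_k|!$. This gives (1) whenever some $\beta_k\ne0$. The remaining case is assumed. ∎

*Proof of Theorem 1, part 1.* We apply a univariate approximation operator in each of the $ms$ coordinates. Its norm is raised to the power $ms$, so it must be very close to one. We obtain such an operator as the Boolean sum of a positive operator and an accurate one.

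Let $g$ be a section of $f$ in one scalar coordinate. By (1) and Taylor expansion, $g$ extends holomorphically, with $|g|\le2$, to the points within $1/(2M)$ of $[-1,1]$. Thus $G(t)=g(\cos t)$ is holomorphic and bounded by 2 in a strip, and its Fourier coefficients satisfy

$$
|\hat G(j)|\le2e^{-2\alpha|j|},\qquad \alpha=\alpha(M)>0. \tag{4}
$$

Consider two operators on continuous $2\pi$-periodic functions with the supremum norm.

- Let $A$ be piecewise linear interpolation at $n$ equally spaced nodes. Then $\|A\|\le1$ and $\|(I-A)H\|_\infty\le5n^{-2}\|H''\|_\infty$.
- Let $V$ be the de la Vallée Poussin mean of order $q$. Its multiplier lies in $[0,1]$, equals 1 for $|j|\le q$, and vanishes for $|j|\ge2q$. Also $\|V\|\le3$.

Put $T=A+(I-A)V$. Its range has dimension at most $n+4q$. Bernstein's inequality gives $\|(VH)''\|_\infty\le12q^2\|H\|_\infty$, so

$$
\|T\|\le1+60q^2/n^2 .
$$

Moreover $I-T=(I-A)(I-V)$. By (4),

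$$
\|(I-T)G\|_\infty\le5n^{-2}\sum_{|j|>q}2j^2e^{-2\alpha|j|}\le Cn^{-2}e^{-\alpha q}.
$$

Let $F$ be $f$ after the cosine substitution in every coordinate, and let $T_j$ act in coordinate $j$. The identity $I-T_1\cdots T_{ms}=\sum_jT_1\cdots T_{j-1}(I-T_j)$ yields

$$
\|F-T_1\cdots T_{ms}F\|_\infty\le\frac{Cms}{n^2}\exp\Big(\frac{60msq^2}{n^2}-\alpha q\Big).
$$

For $n=\lceil\sqrt{120msq/\alpha}\,\rceil$, this is at most $Ce^{-\alpha q/2}$. A suitable $q\le C\ell$ makes it at most $2^{-\ell}$, and then $n+4q\le C_1\rho(\ell,s)$.

Undoing the substitution gives a space $\mathcal V$ of continuous functions on $[-1,1]^s$, independent of $f$, with

$$
\dim\mathcal V\le(C_1\rho(\ell,s))^s,\qquad \min_{\tilde f\in\mathcal V^{\otimes m}}\|f-\tilde f\|_\infty\le2^{-\ell}. \tag{5}
$$

Evaluating $\tilde f$ at the latent vectors completes the proof. ∎

### 5.2 Proof of Theorem 1, part 2

Write $\operatorname{sinc}z=(\sin z)/z$. The product $\prod_i\operatorname{sinc}^3(uz_i)$ has size $e^{O(u)}$ on the tube $\|\operatorname{Im}z\|_1\le1$, and width $1/u$ in each coordinate. The next lemma reduces the effective width to order $1/\rho(u,s)$ while keeping the size $e^{O(u)}$.

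**Lemma 2 (Peak function).** There is an absolute constant $A_0\ge1$ with the following property. For $s\ge1$ and $u\ge1$, there exist $U\ge\rho(u,s)/\sqrt5$ and an entire function $\kappa$ on $\mathbb C^s$ such that $\kappa(0)=1$, $\kappa(\mathbb R^s)\subset[-1,1]$, and

$$
|\kappa(x+\mathrm iy)|\le2e^{7u}, \tag{6}
$$

$$
|\kappa(x+\mathrm iy)|\le e^{3u\|y\|_1}A_0^s\prod_{i=1}^s(1+U|x_i|)^{-3} \tag{7}
$$

for all $x,y\in\mathbb R^s$ with $\|y\|_1\le1$.

*Proof.* **Construction.** Let

$$
\psi(v)=\int_{-1}^1(1-|t|)(1-\cos tv)\,dt=1-\operatorname{sinc}^2(v/2).
$$

For real $v,v'$, these two expressions give

$$
0\le\psi(v)\le1,\qquad \psi(2v)\le4\psi(v),\qquad |\psi(v+\mathrm iv')-\psi(v)|\le e^{|v'|}-1 . \tag{8}
$$

Also $\psi(0)=0$, and $\psi(v)\ge15/16$ when $|v|\ge8$.

Let $J$ be the largest nonnegative integer with $4^Ju\le s$, and let $J=0$ if there is none. Put $u_j=2^ju$ and $U=u_J$. Then $U\ge u$ and $4U^2>us$, so $5U^2\ge u(u+s)$. Define thresholds by

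$$
\theta_1=0,\qquad \sqrt{\theta_{j+1}}=2\big(\sqrt{\theta_j}+4\sqrt{u_j}\big)+4\sqrt{u_{j+1}} . \tag{9}
$$

Dividing by $2^{j+1}$ and summing gives $\sqrt{\theta_j}\le17\cdot2^j\sqrt u$. Consequently

$$
\sum_{j=1}^J\theta_j\le400s,\qquad\sum_{j=1}^Ju_j\le s. \tag{10}
$$

Define entire functions $\pi_{j,n}$ and $\chi_j$ by

$$
\prod_{i=1}^s\big(1-\psi(u_jz_i)+w\,\psi(u_jz_i)\big)=\sum_{n=0}^s\pi_{j,n}(z)w^n,\qquad \chi_j=\sum_{n\le\theta_j}\pi_{j,n}.
$$

Note that $\sum_n\pi_{j,n}=1$. For real $z$, the value $\chi_j(z)$ is the probability that independent coins with biases $\psi(u_jz_i)$ show at most $\theta_j$ heads. Set

$$
\kappa(z)=\prod_{i=1}^s\operatorname{sinc}^3(uz_i)\prod_{j=1}^J\chi_j(z).
$$

Then $\kappa(0)=1$ and $\kappa(\mathbb R^s)\subset[-1,1]$.

**Chernoff bounds at complex points.** Fix $z=x+\mathrm iy$ with $\|y\|_1\le1$. Put $\psi_{ji}=\psi(u_jx_i)$ and $\Lambda_j=\sum_i\psi_{ji}$. For $w>0$, let $c_w=1+\max(w,1/w)$. By (8),

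$$
\begin{aligned}
|1-\psi(u_jz_i)|+w|\psi(u_jz_i)|&\le1+(w-1)\psi_{ji}+(1+w)(e^{u_j|y_i|}-1)\\
&\le\big(1+(w-1)\psi_{ji}\big)e^{c_wu_j|y_i|}.
\end{aligned}
$$

The second step uses $1+(w-1)\psi_{ji}\ge\min(1,w)$ and Bernoulli's inequality. Multiplying over $i$ gives

$$
\sum_n|\pi_{j,n}(z)|w^n\le e^{c_wu_j}\prod_i\big(1+(w-1)\psi_{ji}\big)\le e^{c_wu_j+(w-1)\Lambda_j}. \tag{11}
$$

We draw three consequences.

(a) Always $|\chi_j(z)|\le e^{2u_j}$. This is (11) with $w=1$.

(b) If $\sqrt{\Lambda_j}\ge\sqrt{\theta_j}+4\sqrt{u_j}$, then $|\chi_j(z)|\le e^{-4u_j}$. Indeed, take $t=1-\theta_j/\Lambda_j$ and $w=e^{-t}$. Then $c_w\le4$ and $w-1\le-t+t^2/2$. Multiplying (11) by $w^{-\theta_j}$ gives
$$
|\chi_j(z)|\le\exp\Big(4u_j-\frac{(\Lambda_j-\theta_j)^2}{2\Lambda_j}\Big)\le\exp\Big(4u_j-\tfrac12\big(\sqrt{\Lambda_j}-\sqrt{\theta_j}\big)^2\Big)\le e^{-4u_j}.
$$

(c) If $\sqrt{\Lambda_j}\le\sqrt{\theta_j}-4\sqrt{u_j}$, then $|1-\chi_j(z)|\le e^{-4u_j}$. Here take $t=1-\Lambda_j/\theta_j$ and $w=1+t$. Then $c_w\le3$ and $\log w\ge t-t^2/2$, so
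$$
|1-\chi_j(z)|\le\sum_{n>\theta_j}|\pi_{j,n}(z)|\le\exp\Big(3u_j-\frac{(\theta_j-\Lambda_j)^2}{2\theta_j}\Big)\le e^{-4u_j}.
$$

**Proof of (6).** We show that at most one cutoff is large, and that its predecessor compensates for it. By (8), $\Lambda_{j+1}\le4\Lambda_j$. By (9), if the hypothesis of (b) fails at $j$, then the hypothesis of (c) holds at $j+1$. It then holds at every later index.

If the hypothesis of (b) never fails, then $\prod_j|\chi_j|\le1$. Otherwise let $j^*$ be its first failure. The factors after $j^*$ have product at most $\prod_j(1+e^{-4u_j})\le2$. The factors before $j^*$ are at most 1. If $j^*\ge2$, then (a) and (b) give

$$
|\chi_{j^*-1}\chi_{j^*}|\le e^{-4u_{j^*-1}+2u_{j^*}}=1 .
$$

If $j^*=1$, then $|\chi_1|\le e^{4u}$. In all cases $\prod_j|\chi_j|\le2e^{4u}$. Now (6) follows from

$$
|\operatorname{sinc}(uz_i)|\le e^{u|y_i|}\min\{1,(u|x_i|)^{-1}\}. \tag{12}
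$$

**Proof of (7).** Use the first inequality of (11) with $w=1/16$. The factor $1-\frac{15}{16}\psi_{ji}$ is at most 1, and it is at most $1/8$ when $u_j|x_i|\ge8$. Let $\nu_i$ count the indices $j\in[J]$ with $u_j|x_i|\ge8$. By (10) and (12),

$$
|\kappa(z)|\le e^{3u\|y\|_1}\,16^{400s}e^{17s}\prod_i8^{-\nu_i}\min\{1,(u|x_i|)^{-3}\}.
$$

If $\nu_i=J$, the $i$-th factor is at most $(U|x_i|)^{-3}$. If $\nu_i<J$, then $2^{-\nu_i}U|x_i|<8$. In both cases the factor is at most

$$
\min\{1,8^3(U|x_i|)^{-3}\}\le9^3(1+U|x_i|)^{-3}. \qquad ∎
$$

*Proof of Theorem 1, part 2.* Fix $\eta\in(0,1)$ with $\big(\frac{1+\eta}{1-\eta}\big)^m\le2$. Put

$$
u=\max\{1,\ell/(11m)\},\qquad B=2\cdot3^me^{7m},\qquad h=eB/M,\qquad R=4A_0/\eta .
$$

Take $\kappa$ and $U$ from Lemma 2, and let $\omega(x)=\prod_i(1+U|x_i|)$. Then $\omega(x+x')\le\omega(x)\omega(x')$. The grid $\Gamma=U^{-1}\mathbb Z^s$ satisfies

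$$
\sum_{a\in\Gamma}\omega(x-a)^{-2}\le4^s\qquad\text{for all }x\in\mathbb R^s. \tag{13}
$$

**Latent positions.** Choose a maximal set $\mathcal C\subset\Gamma\cap[-1/h,1/h]^s$ such that $\omega(a-b)\ge R^{2s}$ for distinct $a,b\in\mathcal C$. The cube contains at least $(U/h)^s$ grid points. By (13), each chosen point excludes at most $(4R^4)^s$ of them. Since $U\ge c\rho(\ell,s)$, a suitable $c_1$ gives

$$
|\mathcal C|\ge\big(U/(4R^4h)\big)^s\ge(c_1\rho(\ell,s))^s .
$$

**Interpolation.** For each real $x$, at most one $a\in\mathcal C$ has $\omega(x-a)<R^s$. By (7) and (13), the other points contribute at most $\eta e^{3u\|y\|_1}$ to $\sum_a|\kappa(x+\mathrm iy-a)|$. This sum is therefore at most $1+\eta$ when $y=0$, and at most $3e^{7u}$ when $\|y\|_1\le1$.

For the same reason, the matrix $K=(\kappa(b-a))_{b,a\in\mathcal C}$ has unit diagonal and off-diagonal absolute row sums at most $\eta$. It is invertible, and the absolute row sums of $K^{-1}$ are at most $1/(1-\eta)$. The functions

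$$
\phi_b(z)=\sum_{a\in\mathcal C}\kappa(z-a)(K^{-1})_{ab}
$$

satisfy $\phi_b(b')=\mathbf 1\{b=b'\}$ on $\mathcal C$, and $\sum_b|\phi_b(z)|\le(1-\eta)^{-1}\sum_a|\kappa(z-a)|$.

Label the blocks of $\Theta$ by distinct points of $\mathcal C$, extend its core $\mathcal B$ by zero, and set

$$
f(z_1,\dots,z_m)=\sum_{b_1,\dots,b_m\in\mathcal C}\mathcal B(b_1,\dots,b_m)\prod_k\phi_{b_k}(z_k/h).
$$

This function generates $\Theta$ from the latent vectors $hb\in[-1,1]^s$. At real points, $|f|\le2\cdot2^{-\ell}\le1$. When $\|\operatorname{Im}z_k\|_1\le h$ for all $k$,

$$
|f|\le2^{-\ell}\cdot2\cdot3^me^{7mu}\le B,
$$

because $7/11<\log2$. Lemma 1 gives $f\in\mathcal F(s,M)$. ∎

### 5.3 Proof of Theorem 2

Write $t=d^{1/s}/s$ and $v=\log(1+t^2)$, so that $\Phi=sv$.

**Upper bound.** Let $X$ and $E$ be the first unfoldings of $\Theta$ and $\mathcal E$. Let $\hat X$ be the best rank-$r$ approximation of $X+E$. For any $X_0$ of rank at most $r$,

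$$
\|\hat X-X_0\|_F^2\le2\langle\hat X-X_0,E+X-X_0\rangle\le2\|\hat X-X_0\|_F\big(\sqrt{2r}\|E\|_{\rm sp}+\|X-X_0\|_F\big).
$$

Since $\mathbb E\|E\|_{\rm sp}^2\le Cd^{m-1}$, this gives

$$
\mathbb E\,\mathrm{MSE}\le C\big(r/d+d^{-m}\|X-X_0\|_F^2\big). \tag{14}
$$

Take $\ell=\delta\Phi$ for a small constant $\delta\le1$. If $\ell<1$, the zero estimator suffices. Otherwise Theorem 1 provides $X_0$ with entrywise error $2^{-\ell}$ and

$$
\frac rd\le\Big(\frac{C_1\rho(\ell,s)}{st}\Big)^s\le\Big(\frac{C_1^2\delta\,v(1+v)}{e^v-1}\Big)^{s/2}\le e^{-\Phi/4}.
$$

The last step holds for small $\delta$, because $v(1+v)e^{v/2}/(e^v-1)$ is bounded on $(0,\infty)$. Now apply (14).

**Lower bound.** Suppose $1\le N\le\min\{d,(c_1\rho(\ell,s))^s\}$. Split each mode into $N$ known groups of size at most $2d/N$. Give the blocks independent uniform values $\pm\lambda$, where $\lambda^2=\min\{4^{-\ell},(N/2d)^m\}$. All these tensors belong to the model by Theorem 1. Each sign is observed at signal-to-noise ratio at most one, so its expected posterior variance is bounded below. Hence

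$$
\mathcal R(d,s)\ge c\min\{4^{-\ell},(N/d)^m\}. \tag{15}
$$

If $t\le1$, take $N=d$ and $\ell=\max\{1,st^2/c_1^2\}\le1+C\Phi$. If $t>1$, take $N=s^s$ and $\ell=s/c_1\le C\Phi$, and note that $(N/d)^m=t^{-sm}\ge e^{-m\Phi/2}$. Both choices are admissible, and (15) gives the claim. ∎

### 5.4 Proof of Theorem 3

Under (2) we have $s=o(\log d)$. For every constant $C>0$, it follows that

$$
C^s=d^{o(1)},\qquad (C\log d/s)^s=d^{o(1)},\qquad s^s=d^{\gamma+o(1)}. \tag{16}
$$

**Upper bound.** Put $\epsilon=d^{-m}$, and apply (5) with $2^{-\ell}=\epsilon$. By (16), $\dim\mathcal V\le d^{\gamma+o(1)}$. Round all latent coordinates to a grid of mesh $\epsilon/(mMs)$. By (1), this changes each entry by at most $\epsilon$. Next replace $f$ by a nearest point of an $\epsilon$-net of the radius-2 ball of $\mathcal V^{\otimes m}$, in the supremum norm.

This produces an entrywise $3\epsilon$-cover $\mathcal N$ of the model with

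$$
\log|\mathcal N|\le C\big(ds+(\dim\mathcal V)^m\big)\log d\le d^{\max(1,m\gamma)+o(1)}.
$$

By the basic inequality and a Gaussian union bound, least squares over $\mathcal N$ has expected squared Frobenius error at most $C(d^m\epsilon^2+\log|\mathcal N|)$.

**Lower bound.** Use (15) with $\ell=s/c_1$ and $N=\min(s^s,d)$. By (16), $\mathcal R\ge d^{-m(1-\gamma)-o(1)}$. The function $f=\min(1,M)x_{11}$ allows each mode-1 slice to be an arbitrary small constant. Each constant is observed $d^{m-1}$ times, so also $\mathcal R\ge cd^{-(m-1)}$. ∎

### 5.5 Proof of Theorem 4

We hide one planted clique among many planted boxes of our own. An estimator cannot tell which box is the original, so that box receives only its share of the total error.

Fix $0<\delta<\min\{1/8,\varepsilon/(m+3)\}$ and put

$$
n=\lfloor d/2\rfloor,\qquad \tau=\lceil d^{1/2-\delta}\rceil,\qquad\lambda=d^{-\delta},\qquad N=\lceil d^{\min(\gamma,1/2)-\delta}\rceil .
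$$

Suppose the claim fails along a subsequence. We may assume that $d$ has constant parity, so that $n$ determines $d$. Along this subsequence,

$$
\sup_{\Theta\in\mathcal P(d,s,M)}\mathbb E\|\hat\Theta-\Theta\|_F^2=o(N\lambda^2\tau^m). \tag{17}
$$

**Gaussianization.** Take a hypergraph on $mn$ vertices, with clique size $\tau$ under the alternative. Split the vertices into $m$ equal parts and retain the $m$-partite adjacency tensor. Under the null, its entries are independent fair bits. Under the alternative, they equal one on a box $I=I_1\times\cdots\times I_m$ and are independent fair bits elsewhere. The side lengths of $I$ follow a multivariate hypergeometric law $\mu$. They all lie in $[\tau/(2m),\tau]$ with probability tending to one.

Let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\sqrt2\lambda,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\sqrt2\lambda))_+$, using rejection sampling. The discarded negative part is supported on $x\ge\log2/(\sqrt2\lambda)$. A fair bit is thus mapped to within total variation $Ce^{-c/\lambda^2}$ of $N(0,1)$, and the accumulated error is $o(1)$.

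Add and subtract an independent standard Gaussian tensor, and divide by $\sqrt2$. Up to total variation $o(1)$, this gives two observations $\mathcal Y_1,\mathcal Y_2$ with independent standard noises. Their common signal is $0$ under the null and $\lambda\mathbf 1_I$ under the alternative.

**Padding.** Extend $\mathcal Y_1$ to dimension $d$ with fresh noise. On the new indices, add $N-1$ boxes of height $\lambda$, disjoint in every mode, with side lengths drawn independently from $\mu$. There is room because $N\tau=o(d)$. Permute each mode uniformly and independently, apply the estimator, and undo the permutations.

The padded signal has at most $N+1\le(2s)^s$ blocks for large $d$. Also $\lambda\le2^{-2s/c_1}$ by (16). Theorem 1 with $\ell=2s/c_1$ shows that it belongs to $\mathcal P(d,s,M)$, so (17) applies.

**The test.** Let

$$
S=\{x\in[n]^m:\hat\Theta(x)\ge\lambda/2\},\qquad Z=|S|^{-1/2}\sum_{x\in S}\mathcal Y_2(x),
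$$

with $Z=0$ if $S$ is empty. Reject when $Z>\log d$. The set $S$ is independent of the noise in $\mathcal Y_2$, so the type I error tends to zero.

Under the alternative, the $N$ permuted boxes are exchangeable. The input to the estimator depends on them only through their union. By (17), the expected squared error on $I$ is therefore $o(\lambda^2\tau^m)$. Apply Markov's inequality to this error and to the total error. With probability tending to one,

$$
|S\cap I|\ge c\tau^m,\qquad |S|\le2N\tau^m .
$$

On this event, $Z$ is conditionally Gaussian with unit variance and mean at least $c\lambda\tau^{m/2}/\sqrt N\ge cd^{1/4-2\delta}$. The type II error also tends to zero, contradicting Conjecture 1. ∎

### 5.6 Proof of Theorem 5

Fix a mode and put $p=d^{m-1}$. Let $X\in\mathbb R^{d\times p}$ be the unfolding of $\Theta$ in that mode.

**A feasible projection.** Divide $[-1,1]^s$ into $\lceil2Ms\rceil^s$ equal cubes. Every point is within $\ell_1$-distance $1/(2M)$ of the center of its cube. By (1), the Taylor polynomial of degree $q-1$ in this mode has error at most $2^{-q}\le d^{-m}$.

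Let $P$ be the orthogonal projection onto the vectors $(g(a_i))_{i\le d}$, where $g$ is a polynomial of degree below $q$ on each cube. Then

$$
\|(I-P)X\|_F^2\le d^{-m}. \tag{18}
$$

After reordering, $P$ is block diagonal with one block for each cube. A block of size $n_j$ is a projection of rank at most $L$, so its entrywise $\ell_1$-norm is at most $n_j\sqrt L$. Thus $\operatorname{tr}P\le r$ and $\|P\|_1\le d\sqrt L$, which shows that $P\in\mathcal W$.

**Bias.** The tensors $\mathcal Y'$ and $\mathcal Y''$ are independent, with noise variance 2. Write the unfolding of $\mathcal Y'$ as $X+Z$, and set

$$
D=(ZZ^\top-2pI)+XZ^\top+ZX^\top,\qquad b=\langle I-\hat W,XX^\top\rangle .
$$

Since $0\preceq\hat W\preceq I$, we have $\|(I-\hat W)X\|_F^2\le b$. Near-optimality of $\hat W$ and (18) give

$$
b\le2+\langle\hat W-P,D\rangle. \tag{19}
$$

We bound the right side in two ways. First, each entry of $D$ is a sum of $p\ge d$ independent centered variables. Their subexponential norms are bounded because $\|X\|_\infty\le1$. Hence $\mathbb E\|D\|_\infty\le C\sqrt{p\log d}$, and the $\ell_1$ constraint yields

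$$
\mathbb Eb\le Cd\sqrt{Lp\log d}=Cd^{m/2}\sqrt{dL\log d}. \tag{20}
$$

Second, the trace constraint and the standard Wishart bound give

$$
\mathbb E\,\big|\langle\hat W-P,ZZ^\top-2pI\rangle\big|\le2r\,\mathbb E\|ZZ^\top-2pI\|_{\rm sp}\le Cr\sqrt{dp}.
$$

For the cross terms, let $\Pi$ project onto the row space of $PX$. It is deterministic and has rank at most $r$, so $\mathbb E\|Z\Pi\|_F^2\le2dr$. By (18), $\|X(I-\Pi)\|_F\le d^{-m/2}$ and $\|(\hat W-P)X\|_F\le\sqrt b+1$. Therefore

$$
|\langle(\hat W-P)X,Z\rangle|\le(\sqrt b+1)\|Z\Pi\|_F+d^{-m/2}\|Z\|_F .
$$

Insert these bounds in (19), and use $2\sqrt b\,\|Z\Pi\|_F\le b/2+2\|Z\Pi\|_F^2$. We obtain

$$
\mathbb Eb\le C(r\sqrt{dp}+dr)\le Crd^{m/2}. \tag{21}
$$

**Conclusion.** Let $b_k$ be the value of $b$ in mode $k$. Each $\hat W_k$ is a contraction, so telescoping gives

$$
\|\Theta-\Theta\times_1\hat W_1\cdots\times_m\hat W_m\|_F^2\le m\sum_kb_k .
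$$

Given $\mathcal Y'$, the noise in $\mathcal Y''$ contributes $2\prod_k\|\hat W_k\|_F^2\le2r^m$ to the expected squared error. Combining this with (20) and (21) proves the first claim. The second follows because (3) and (16) give $L=d^{o(1)}$ and $r=d^{\gamma+o(1)}$. ∎

## 6 Discussion

The analytic latent variable model supports polynomial rates up to about $\log d/\log\log d$ latent features, and consistency up to twice that number. Neither threshold depends on $m$ or $M$. We close with one extension and two limitations.

**Random versus fixed latent vectors.** For fixed $s$, Lee and Wang (2023) obtain the same upper bounds under both designs. The designs separate when $s$ grows. Let $\mathcal R_{\rm unif}(d,s)$ be the minimax risk over $f\in\mathcal F(s,M)$ when the latent vectors are independent and uniform on $[-1,1]^s$.

**Proposition 1.** If $s=o(\log d)$, then $\mathcal R_{\rm unif}\to0$. Under (2) with $1<\gamma<\infty$,

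$$
\log(1/\mathcal R_{\rm unif})\asymp d^{1/s}=(\log d)^{1/\gamma+o(1)} .
$$

The proof is in the Appendix. The loss of consistency at $\gamma=2$ thus comes from the freedom to place latent vectors at the peaks of $f$.

**The analyticity convention.** Some authors, including Xu (2018), place a factorial on each scalar coordinate rather than on each mode. For fixed $s$, the two conventions agree after changing $M$ by a factor of at most $s$. For growing $s$, the coordinatewise class is smaller. Our upper bounds apply to it, but our lower bounds do not.

**Constants.** We have not optimized constants, and the value of $c_1$ from our proof is very small. The thresholds should be read asymptotically. The leading constant of $\log\mathcal R$ for $1<\gamma<2$ remains open, as does the possibility of a computational gap in that constant.

## Appendix: Proof of Proposition 1

**Upper bound.** Expand $f$ in the orthonormal product Legendre basis of its first argument. For $\xi\in\mathbb N^s$, let $w_\xi$ be the squared $L^2$-norm of the coefficient of multidegree $\xi$, as a function of the other arguments.

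By (4), every univariate section of $f$ is within $Ce^{-\alpha q}$ of a polynomial of degree below $q$. Thus $\sum_{\xi_i\ge q}w_\xi\le Ce^{-2\alpha q}$ for all $q$, and so $\sum_\xi w_\xi e^{\alpha\xi_i}\le C$ for each $i$. Averaging over $i$ and using convexity gives

$$
\sum_\xi w_\xi e^{\alpha|\xi|/s}\le C .
$$

For $\ell\ge1$, truncation to $|\xi|\le s\ell$ leaves squared error at most $Ce^{-\alpha\ell}$ and uses at most $(2e\ell)^s$ basis functions. Take $\ell=d^{1/s}/(4e)$, which tends to infinity when $s=o(\log d)$. Apply (14) conditionally on the latent vectors to obtain

$$
\mathcal R_{\rm unif}\le C\big(2^{-s}+e^{-cd^{1/s}}\big).
$$

This proves consistency when $s\to\infty$, and Theorem 2 covers subsequences with bounded $s$. If $\gamma>1$, then $d^{1/s}=o(s)$, which gives the stated upper bound.

**Lower bound.** Let $1<\gamma<\infty$ and $n=\lceil(16d)^{1/s}\rceil$. Then $n\asymp d^{1/s}$ and $\log s\ll n\ll s$. Define unit vectors

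$$
e(t)=\frac{\big(1,\ (\sqrt2\cos\pi jt,\ \sqrt2\sin\pi jt)_{j\le n}\big)}{\sqrt{2n+1}},\qquad v(x)=e(x_1)\otimes\cdots\otimes e(x_s).
$$

For a standard Gaussian tensor $\mathcal G$, let $F=\langle\mathcal G,v(x_1)\otimes\cdots\otimes v(x_m)\rangle$. Consider the prior $f=\epsilon F$, where $\epsilon=e^{-m\pi n/M}/(2s)$.

Bernstein's inequality bounds each derivative of total order $j$ by $(\pi n)^j\|F\|_\infty$. Since $(\pi n)^j\le e^{\pi n/M}M^jj!$, we have $f\in\mathcal F(s,M)$ whenever $\|F\|_\infty\le2s$. The first-order bound also shows that $\|F\|_\infty$ is at most twice the maximum of $|F|$ on a grid of $(Csn)^{ms}$ points. Each value of $F$ is standard normal. For large $d$, therefore,

$$
\mathbb P\big(f\notin\mathcal F(s,M)\big)\le2(Csn)^{ms}e^{-s^2/2}\le e^{-s^2/3}.
$$

Now reveal the latent vectors. The signal is Gaussian with covariance $\epsilon^2K_1\otimes\cdots\otimes K_m$, where $K_k$ is the Gram matrix of the vectors $v(a_i^{(k)})$. For independent uniform $a,a'$, we have $\mathbb E\langle v(a),v(a')\rangle^2=(2n+1)^{-s}$. Hence $\mathbb E\|K_k-I\|_F^2\le d/16$.

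By Markov's inequality and independence across modes, with probability at least $2^{-m}$ every $K_k$ has at least $d/2$ eigenvalues of size $1/2$ or more. The Bayes mean square error is consequently at least $c\epsilon^2\ge e^{-Cd^{1/s}}$.

For the minimax risk it suffices to consider estimators with entries in $[-1,1]$. For these, Cauchy–Schwarz shows that the event $f\notin\mathcal F(s,M)$ contributes at most $Ce^{-s^2/6}=o(\epsilon^2)$ to the Bayes risk. Thus $\mathcal R_{\rm unif}\ge e^{-Cd^{1/s}}$. ∎
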